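# OPTIMAL DATA SHARDING FOR LOCAL SGD: TRADING SYNCHRONIZATION FOR RECONSTRUCTION AND STORAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When nodes synchronize only periodically, the assignment of data to nodes affects how fast training converges. A recent analysis bounds this effect for one training phase, provided the iterates stay in a region of small effective dimension. We remove both restrictions and determine the best rate that weighted sharding can give to momentum Local SGD on $L$-smooth nonnegative losses. Suppose the initial loss is at most $\Delta$, and $K$ nodes each store $b=rn/K$ of the $n$ samples, synchronize $R$ times, and build their shards $Q$ times. For fixed momentum, heterogeneity contributes

$$L\Delta\left(\frac{1}{R^{2/3}b^{1/3}}+\min\left\{\frac{1}{R^{2/3}r^{1/3}},\ \frac{1}{(RQ)^{1/2}r^{1/4}}\right\}\right)$$

to the mean squared gradient norm of the true objective. A random partition spread along a Ramanujan graph attains this rate in every dimension. Our lower bound holds against every weighted sharding rule, including rules that know all the loss functions. The bounds agree up to constants once shards are kept for a squared-logarithmic number of rounds, and up to one logarithm otherwise.

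## 1 INTRODUCTION

Local SGD saves communication by letting each node take $H$ steps between model averages (Stich, 2019). During those steps, the nodes follow different objectives and drift apart. Standard analyses charge for this drift through a heterogeneity parameter that is given with the problem (Yu et al., 2019; Koloskova et al., 2020). In a datacenter, **heterogeneity is a design choice**, because samples can be moved, replicated and reweighted.

Anonymous (2026) exploit this freedom by stratifying samples according to their losses. Their Theorem 3.4 bounds the heterogeneity penalty by $\eta^2H^2$ times a loss scale times

$$\tilde O\big((Kd_{\mathtt e}/(n+d_{\mathtt e}))^{1/4}\big),$$

where $\eta$ is the learning rate and $d_{\mathtt e}$ is the effective dimension of a region assumed to contain the iterates. The guarantee covers one phase between reconstructions. It concerns the average of the shard objectives, which may differ from the training objective. This leaves a basic question: *What is the fastest convergence that any sharding rule can deliver over a whole training run?*

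### 1.1 Challenges and Contributions

**There are two obstacles.** First, the iterates depend on the shards, so concentration at a fixed parameter does not apply to them. A covering argument handles this dependence but introduces the dimension. Second, lower bounds for Local SGD usually choose unfavorable local objectives (Woodworth et al., 2020; Glasgow et al., 2022). Here the sharding rule chooses the local objectives after seeing the losses, and can replace them when they become unfavorable.

For the upper bound, we use concentration only where a phase begins. Later growth of heterogeneity is paid for by the descent made during the phase, and replication along an expander slows this growth by a factor of order $\sqrt r$. The table compares the guarantees, with $r=1$ corresponding to the storage budget of Anonymous (2026).

| | Anonymous (2026), Theorem 3.4 | This paper |
|---|---|---|
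| Objective | average of shard objectives | training objective |
| Horizon | one phase | all phases |
| Hypothesis on iterates | confined to a region of effective dimension $d_{\mathtt e}$ | none |
| Heterogeneity factor | $\tilde O((Kd_{\mathtt e}/(n+d_{\mathtt e}))^{1/4})$ | $O(K/(rn))$ below an explicit phase length, $O(1/r)$ always |
| Matching lower bound | none | for every weighted rule |

For the lower bound, we construct losses on which one small noise impulse per phase sends the iterate to a region where the current shards disagree. Together, the bounds determine the trade-off between synchronization, reconstruction and storage (Theorem 5.2). For fixed momentum, reconstruction starts to reduce the heterogeneity term at $Q\asymp R^{1/3}r^{1/6}$. It stops doing so when $Q$ is larger by a factor $(n/K)^{2/3}$.

## 2 PRELIMINARIES

Let $F=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

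**Assumption 2.1** (Losses)**.** Each $f_i$ is nonnegative with an $L$-Lipschitz gradient, and $F(\theta_0)\le\Delta$.

Let $K\ge2$ divide $n$, let $1\le r\le K/2$ be an integer, and put $b=rn/K$. A *weighted shard* is a probability vector $p^k\in\mathbb R^n$ with at most $b$ nonzero entries. It defines the local objective $\tilde F^k=\sum_ip_i^kf_i$.

Training has $T$ steps, divided into $R=T/H$ rounds and $Q=T/P$ phases, where $H\mid P\mid T$. A *sharding rule* chooses $p^1,\dots,p^K$ at the start of each phase. It may use the loss functions, the entire history, and its own randomness.

**Assumption 2.2** (Stochastic gradients)**.** Node $k$ observes $g_t^k=\nabla\tilde F^k(\theta_t^k)+\xi_t^k$. Conditionally on the history, including the current shards, the vectors $\xi_t^1,\dots,\xi_t^K$ are independent, have mean zero, and have second moments at most $\sigma^2$.

We study **momentum Local SGD** (Yu et al., 2019). Starting from $\theta_0^k=\theta_0$ and $m_0^k=0$, each node computes

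$$m_{t+1}^k=\beta m_t^k+g_t^k,\qquad \theta_{t+1}^k=\theta_t^k-\eta m_{t+1}^k.\tag{1}$$

Both variables are averaged across nodes whenever $H\mid t+1$. Bars denote node averages. For $\beta\in[0,1)$, put

$$\alpha=1-\beta,\qquad\gamma=\eta/\alpha,\qquad\kappa=\gamma LH(1-\beta^H).$$

Throughout, $(\eta,\beta)$ is *admissible*, meaning

$$\gamma L\le\frac{\alpha}{1+\beta},\qquad\gamma LH\le\frac16.\tag{2}$$

This is exactly the range in Theorem 3.4 of Anonymous (2026). We measure convergence by

$$\mathcal E=\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar\theta_t)\|^2.$$

The usual auxiliary sequence $z_t=\bar\theta_t-\gamma\beta\bar m_t$ satisfies

$$z_{t+1}=z_t-\gamma\bar g_t,\qquad\bar\theta_{t+1}=\beta\bar\theta_t+\alpha z_{t+1}.\tag{3}$$

## 3 WEIGHTED EXPANDER SHARDING

We use the following theorem of Marcus et al. (2018). For every $K$ and every $r\ge3$, some sum of $r$ permutation matrices of order $K$ has all its singular values, apart from the trivial value $r$, at most $2\sqrt{r-1}$. For $r\ge5$, let $W$ be such a sum divided by $r$. For $r\le4$, let $W$ be the identity. Then $W$ is doubly stochastic, has at most $r$ nonzero entries per row, and satisfies

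$$\big\|W-\tfrac1K\mathbf 1\mathbf 1^\top\big\|_{\rm op}\le\lambda:=\min\{1,2/\sqrt r\}.$$

At the start of each phase, draw a fresh uniform partition of $[n]$ into equal blocks $Z_1,\dots,Z_K$, and set

$$p_i^k=\tfrac KnW_{kj}\qquad(i\in Z_j).\tag{4}$$

These are valid shards, and $\frac1K\sum_k\tilde F^k=F$ identically. Expanders have previously been used to replicate data against stragglers (Raviv et al., 2018). Here they control disagreement among local objectives.

### 3.1 Local Gradient Approximation

Define the heterogeneity $\zeta(\theta)\ge0$ of the current shards by

$$\zeta(\theta)^2=\frac1K\sum_k\|\nabla\tilde F^k(\theta)-\nabla F(\theta)\|^2.$$

**Lemma 3.1** (First-order heterogeneity)**.** *For the shards (4):*

1. *For every partition, $\zeta$ is $\lambda L$-Lipschitz and $\zeta(\theta)^2\le2\lambda^2LF(\theta)$ for all $\theta$.*
2. *For each fixed $\theta$, we have $\mathbb E\,\zeta(\theta)^2\le2\lambda^2\frac KnLF(\theta)$.*

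All proofs appear in Appendix B.

### 3.2 Data Heterogeneity and Convergence

**Theorem 3.2** (Convergence efficiency)**.** *Under Assumptions 2.1 and 2.2, run (1) with admissible parameters and the shards (4). Define $\bar h=\max_{t\le T}\mathbb EF(z_t)$ and*

$$U=\frac{\Delta}{\gamma T}+\frac{2\gamma L\sigma^2}{K}+\frac{14\kappa^2\sigma^2}{H},\qquad\rho=\begin{cases}K/n&\text{if }12\lambda\kappa\gamma LP\le1,\\1&\text{otherwise.}\end{cases}$$

*Then*

$$\mathcal E\le8U+224\,\kappa^2\lambda^2\rho L\bar h.$$

*If also $56\kappa^2\lambda^2\rho\gamma LT\le1$, then $\mathcal E\le16U$.*

*Remark* 3.3 (Comparison with stratification). For $r=1$, construction (4) is ordinary random partitioning. Its penalty therefore depends on the mean loss, with no dependence on the largest sample loss. For long phases on a low-dimensional trajectory, the heterogeneity estimate in Lemma 3.3 of Anonymous (2026) can be smaller. Inserting that estimate into our Lemma B.1 recovers their theorem.

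**Tuning.** We treat two settings together. In setting $a=1$, the momentum is prescribed and satisfies $\beta^H\le1/2$, as for plain Local SGD. In setting $a=2$, the momentum may also be tuned. Put $\hat\sigma^2=\sigma^2/(HL\Delta)$ and

$$M_a=1+\Big(\frac{R\hat\sigma^2}{K}\Big)^{\frac12}+\Big(R\hat\sigma^2+\frac Rb\Big)^{\frac1{2a+1}}+\min\Big\{\Big(\frac Rr\Big)^{\frac1{2a+1}},\Big(\frac{R}{Q\sqrt r}\Big)^{\frac1{a+1}}\Big\}.\tag{5}$$

**Corollary 3.4** (Tuned rate)**.** *Choose $\gamma=1/(10LHM_a)$, and in setting $a=2$ choose $\beta=1-2\gamma L$. These parameters are admissible, and the shards (4) give $\mathcal E\lesssim L\Delta M_a/R$.*

The terms of $L\Delta M_1/R$ that involve $b,r,Q$ are those displayed in the abstract.

*Remark* 3.5 (Linear speedup). Treat $L,\Delta,\sigma$ as constants. In setting $a=1$, the rate is $O(1/\sqrt{KT})$ whenever

$$H\lesssim\min\left\{\frac{T^{1/2}}{K^{3/2}},\ \ \sqrt b\,\frac{T^{1/4}}{K^{3/4}},\ \ \sqrt r\max\Big\{\frac{T^{1/4}}{K^{3/4}},\frac QK\Big\}\right\}.$$

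With $r=1$ and enough reconstructions, the heterogeneity limit $T^{1/4}/K^{3/4}$ is relaxed by $(n/K)^{1/2}$. The bound of Anonymous (2026) relaxes it by $((n+d_{\mathtt e})/(Kd_{\mathtt e}))^{1/8}$, up to logarithms.

## 4 IMPLEMENTATION AND OVERHEAD

**Algorithm 1** Expander sharding at node $k$

**Input:** The matrix $W$ and a shared random seed. At the start of each phase:

1. **Index generation:** Draw a fresh common permutation of $[n]$ and cut it into $K$ equal blocks.
2. **Prefetching:** Load each block $Z_j$ with $W_{kj}>0$.
3. **Weight assignment:** Give its samples the weights (4).

**Output:** The weighted shard $p^k$.

**Overhead.** The matrix is computed once, in polynomial time (Cohen, 2016). Each reconstruction takes $O(n)$ index operations and loads at most $b$ samples per node. It requires no exchange of losses or gradients. Each step still uses one stochastic gradient per node.

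## 5 OPTIMALITY

An *instance* consists of losses in some finite dimension, an initial point, and a noise law satisfying Assumptions 2.1 and 2.2. For fixed $n,K,r,H,P,T,L,\Delta,\sigma$, define

$$\mathcal E^\star(\eta,\beta)=\inf_{\text{sharding rules}}\ \sup_{\text{instances}}\mathcal E.$$

For $\sigma>0$, put $\Lambda=\log\big(KT(1+\sqrt{L\Delta}/\sigma)\big)$.

**Theorem 5.1** (Limits of weighted sharding)**.** *There is an absolute constant $C$ such that the following hold for $H\ge3$ and all admissible $(\eta,\beta)$.*

*(a) $\mathcal E^\star\gtrsim\min\{L\Delta,\Delta/(\gamma T)\}$.*

*(b) If $\gamma LT\ge6$, then*

$$\mathcal E^\star\gtrsim\frac{\gamma L\sigma^2}{K}+\kappa^2\Big(\frac{\sigma^2}{H}+\frac{L\Delta}{b}\Big).$$

*(c) If $\sigma>0$ and $\gamma LP\ge C(\Lambda+\sqrt r/\kappa)$, then*

$$\mathcal E^\star\gtrsim L\Delta\min\Big\{\frac{\kappa^2}{r},\frac{\kappa}{Q\sqrt r}\Big\}.$$

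*The hard instances have dimension $O(nQ)$, and each one works against all sharding rules.*

Part (c) is the main step. Apart from constants and the additive $\Lambda$, it applies exactly when the short-phase condition of Theorem 3.2 fails.

**Theorem 5.2** (Optimal rate)**.** *Let $H\ge3$, $\sigma>0$ and $M_a\le R$. If $P/H\ge\Lambda^2$, then*

$$\inf\mathcal E^\star(\eta,\beta)\asymp\frac{L\Delta M_a}{R},$$

*where the infimum is over admissible $\eta$ for $a=1$ and admissible $(\eta,\beta)$ for $a=2$. For arbitrary $P/H$, the infimum lies between constant multiples of $L\Delta M_a/(R\Lambda)$ and $L\Delta M_a/R$.*

The condition $M_a\le R$ only excludes rates above $L\Delta$, which the initial point already attains up to a factor of two.

**Scope.** These are worst-case statements about optimizer (1) in range (2). The noise in part (c) depends on the history and the shards, as Assumption 2.2 permits. We do not claim that bound for exact gradients or for a specific minibatch sampler. Stratification can still help on particular data or by reducing $\sigma$, so our results are consistent with the experiments of Anonymous (2026).

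## 6 CONCLUSION

We determined how the best convergence rate available through weighted sharding depends on synchronization, reconstruction and storage. The guarantee covers the whole run and needs no hypothesis on the trajectory. With storage $n/K$, random repartitioning is optimal in the worst case. With more storage, it suffices to spread the random blocks along an expander.

## A ADDITIONAL RELATED WORK

**Local SGD and federated learning.** Our descent argument follows Yu et al. (2019). Iacob et al. (2025) show that slow momentum reduces drift, an effect represented here by the factor $1-\beta^H$. For convex problems with fixed shards, Patel et al. (2026) control heterogeneity along the trajectory through a self-bounding recursion. We use a related idea, with an anchor that moves at each reconstruction, like the snapshot in SVRG (Johnson & Zhang, 2013). Controlling gradient moments by function values follows Khaled & Richtárik (2023).

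Changing the optimizer can remove heterogeneity terms altogether, as minibatch SGD, SCAFFOLD (Karimireddy et al., 2020) and the method of Cheng et al. (2024) do. We do not improve on their rates. Our results determine how close data assignment alone can bring optimizer (1) to them.

**Data assignment.** Meng et al. (2017) compare shuffling schemes for distributed SGD. Yun et al. (2022) and Cooper et al. (2023) study sample order within fixed shards. Li et al. (2023) quantify how shuffling a fraction of the data reduces dissimilarity between client distributions. We know of no earlier matching bounds in the number of reconstructions and the storage budget.

**Lower bounds.** Lemma B.3 is a multidimensional form of the bias caused by a jump in curvature (Glasgow et al., 2022). Indexing nearly orthogonal directions by subsets is borrowed from lower bounds on generalization (Feldman, 2016). Amir et al. (2021) steer gradient descent toward directions that are bad for its sample.

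## B PROOFS

### B.1 Guarantees for Expander Sharding

**Proof of Lemma 3.1.** Smoothness and $f_i(\theta-\nabla f_i(\theta)/L)\ge0$ give $\|\nabla f_i(\theta)\|^2\le2Lf_i(\theta)$. Let row $j$ of $X(\theta)$ be the mean gradient over $Z_j$, and put $\bar W=\mathbf 1\mathbf 1^\top/K$. Then

$$\sqrt K\,\zeta=\|(W-\bar W)X\|_F=\|(W-\bar W)(X-\bar WX)\|_F.$$

Each row of $X$ is $L$-Lipschitz, and $\|X\|_F^2/K\le\frac1n\sum_i\|\nabla f_i\|^2\le2LF$. This proves the first part.

Each block is a uniform sample of size $n/K$ without replacement, so

$$\frac1K\mathbb E\|X-\bar WX\|_F^2=\frac{K-1}{n-1}\cdot\frac1n\sum_i\|\nabla f_i-\nabla F\|^2\le\frac Kn\,2LF.$$

This proves the second part. □

Fix $1\le N\le T$. For a random sequence $Y_t$, write $|Y|^2=\sum_{t<N}\mathbb E\|Y_t\|^2$, averaging also over $k$ if there is a node index. All moments below are finite because gradients grow at most linearly. Let $\zeta_t$ be the heterogeneity function at step $t$, and define

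$$G_t=\frac1K\sum_k\nabla\tilde F^k(\theta_t^k),\qquad A=|\nabla F(\bar\theta)|,\qquad B=|G-\nabla F(\bar\theta)|,\qquad\Sigma=\frac{N\gamma L\sigma^2}{K}.$$

**Lemma B.1** (Descent and drift)**.** *For any shards whose objectives average to $F$,*

$$\frac{\mathbb EF(z_N)}{\gamma}+\frac{A^2}4\le\frac\Delta\gamma+\frac34B^2+\Sigma,\qquad B\le\frac65\kappa\Big(|\zeta(\bar\theta)|+\sigma\sqrt{N/H}\Big).\tag{6}$$

*Proof.* We have $z_t-\bar\theta_t=-\gamma\beta\sum_{j<t}\beta^{t-1-j}(G_j+\bar\xi_j)$. Young's convolution inequality, martingale orthogonality and (2) give

$$L|z-\bar\theta|\le\frac{\gamma L\beta}{\alpha}|G|+\gamma L\beta\sigma\sqrt{\frac{N}{K(1-\beta^2)}}\le\frac{\gamma L\beta}{\alpha}|G|+\frac{\sqrt\Sigma}2.\tag{7}$$

By smoothness and (3),

$$\mathbb EF(z_{t+1})\le\mathbb EF(z_t)-\gamma\mathbb E\langle\nabla F(z_t),G_t\rangle+\frac{\gamma^2L}2\Big(\mathbb E\|G_t\|^2+\frac{\sigma^2}K\Big).$$

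Sum over $t<N$, replace $\nabla F(z_t)$ by $\nabla F(\bar\theta_t)$ using smoothness, and polarize the inner product. This gives

$$\frac{\mathbb EF(z_N)}\gamma+\frac{A^2}2\le\frac\Delta\gamma+\frac{B^2}2-\frac{1-\gamma L}2|G|^2+L|z-\bar\theta|\,|G|+\frac\Sigma2.$$

After inserting (7), the coefficient of $|G|^2$ is $\frac12(\gamma L(1+\beta)/\alpha-1)\le0$. Since $|G|\le A+B$, the remaining cross term satisfies $\frac12\sqrt\Sigma|G|\le\frac14A^2+\frac14B^2+\frac12\Sigma$. This proves the first inequality.

In a round starting at $t_0$, the deviation $e_t^k=\theta_t^k-\bar\theta_t$ equals

$$e_t^k=-\gamma\sum_{j=t_0}^{t-1}(1-\beta^{t-j})(g_j^k-\bar g_j).\tag{8}$$

There are fewer than $H$ coefficients, each at most $\kappa/(LH)$ in absolute value. Centering across nodes is an orthogonal projection. Hence the noiseless part of $g^k-\bar g$ has norm at most $L|e|+|\zeta(\bar\theta)|$. Applying Young's inequality within each round, and orthogonality to the noise, yields

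$$L|e|\le\kappa\big(L|e|+|\zeta(\bar\theta)|\big)+\kappa\sigma\sqrt{N/H}.$$

The second inequality follows from $B\le L|e|$ and $\kappa\le1/6$. □

**Proof of Theorem 3.2.** Choose an anchor time $t^\circ$ for each step $t$. If $12\lambda\kappa\gamma LP\le1$, let it be the start of the current phase. Otherwise let $t^\circ=t$. In the first case, $z_{t^\circ}$ is independent of the current partition. In both cases, Lemma 3.1 gives

$$\zeta_\circ^2:=\sum_{t<N}\mathbb E\,\zeta_t(z_{t^\circ})^2\le2N\lambda^2\rho L\bar h.$$

Write $z_t^\circ=z_{t^\circ}$. In the first case, (3), Young's inequality and orthogonality give

$$L|z-z^\circ|\le\gamma LP|G|+\sqrt{\gamma LP\,\Sigma}.$$

As $\kappa\lambda\le1/6$, this implies $\kappa\lambda L|z-z^\circ|\le|G|/12+\sqrt{\Sigma/72}$. The latter bound is trivial in the second case. By (7) and $\gamma L\beta/\alpha\le1/2$, we also have $\kappa\lambda L|z-\bar\theta|\le(|G|+\sqrt\Sigma)/12$. The Lipschitz property of $\zeta_t$ now gives

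$$\kappa|\zeta(\bar\theta)|\le\kappa\zeta_\circ+\tfrac16(A+B)+\tfrac14\sqrt\Sigma.$$

Put $Y=\kappa(\zeta_\circ+\sigma\sqrt{N/H})$. The second inequality of (6) becomes $B\le\frac14A+\frac32Y+\frac38\sqrt\Sigma$. Therefore $B^2\le\frac18A^2+9Y^2+\frac9{16}\Sigma$. The first inequality of (6) then gives, for every $N\le T$,

$$\frac{\mathbb EF(z_N)}\gamma+\frac{A^2}8\le T\big(U+28\kappa^2\lambda^2\rho L\bar h\big).$$

Taking $N=T$ and using $F\ge0$ proves the first claim. Under the additional condition, maximizing over $N$ gives $\bar h\le\gamma TU+\bar h/2$. Thus $28\kappa^2\lambda^2\rho L\bar h\le U$, which proves the second. □

**Proof of Corollary 3.4.** Put $u=\gamma LH=1/(10M_a)$. For $a=1$, the inequality $\alpha H\ge1-\beta^H\ge1/2$ gives $\gamma L\le\alpha/5$. For $a=2$, we have $\gamma L=\alpha/2$ and $1-\beta^H\le2u$. In both settings, (2) holds and $\kappa\le2u^a$.

If the minimum in (5) is its first entry, then

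$$56\kappa^2\lambda^2\rho\gamma LT\le896u^{2a+1}R/r\le1.$$

Otherwise $12\lambda\kappa\gamma LP\le48u^{a+1}R/(Q\sqrt r)\le1$. Then $\rho=K/n$, and the same display holds with $b$ in place of $r$. Theorem 3.2 gives

$$\frac{\mathcal E}{L\Delta}\lesssim\frac1{uR}+\frac{u\hat\sigma^2}K+u^{2a}\hat\sigma^2\lesssim\frac{M_a}R,$$

because $\hat\sigma^2/K\le M_a^2/R$ and $\hat\sigma^2\le M_a^{2a+1}/R$. Remark 3.5 follows by requiring the second term of $M_1$ to dominate the others. □

### B.2 Tools for the Lower Bounds

The first lemma shows that a node cannot remain near a point where its gradient or its noise is large.

**Lemma B.2** (Forced displacement)**.** *Let $\phi_0,\dots,\phi_{3J-1}$ follow (1) without averaging, from any fixed initial point and buffer. Suppose $g_t=\nabla\Phi(\phi_t)+\xi_t$, where $\Phi$ is $L$-smooth and the $\xi_t$ are independent centered Gaussians of variance $\varsigma^2\ge0$ along a fixed direction. With $\kappa_J=\gamma LJ(1-\beta^J)$,*

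$$\frac LJ\sum_{t<3J}\mathbb E\|\phi_t\|\ge\frac{\kappa_J}{2+\kappa_J}\max\Big\{\|\nabla\Phi(0)\|,\frac{\varsigma}{2\sqrt J}\Big\}.$$

*Proof.* For $0\le j<J$, sum the identity $m_{t+J}-\beta^Jm_t=\sum_{i=0}^{J-1}\beta^ig_{t+J-1-i}$ over $j<t\le j+J$. The result is

$$\phi_{j+2J}-(1+\beta^J)\phi_{j+J}+\beta^J\phi_j=-\sum_{i=1}^{2J-1}c_ig_{j+i},$$

where the $c_i\ge0$ do not depend on $j$ and sum to $\kappa_J/L$.

Replacing $g_t$ by $\nabla\Phi(0)+\xi_t$ changes it by at most $L\|\phi_t\|$. After this replacement, the right side has expected norm at least $\kappa_J/L$ times the stated maximum. For the first entry, use Jensen's inequality. For the second, use the symmetry of the noise and $\sum_ic_i^2\ge(\sum_ic_i)^2/(2J)$.

Now sum over $j$. The left sides contribute at most $2\sum_t\mathbb E\|\phi_t\|$, and the replacement errors at most $\kappa_J\sum_t\mathbb E\|\phi_t\|$. □

Within a round, we take $J=\lfloor H/3\rfloor\ge H/5$. Since $1-\beta^J\ge(J/H)(1-\beta^H)$, we have $\kappa/25\le\kappa_J\le\kappa$. Thus

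$$\frac LH\sum_{t\text{ in the round}}\mathbb E\|\phi_t\|\gtrsim\kappa\Big(\|\nabla\Phi(0)\|+\frac{\varsigma}{\sqrt H}\Big).\tag{9}$$

Local displacements may cancel when averaged. The next construction converts them into a gradient at the average iterate.

Write $\phi=(x,w)$ with $x$ scalar, and let $\Pi$ be projection onto the cone $\{\|w\|\le x\}$. For $\ell$ an absolute-constant multiple of $L$, set

$$\Psi(\phi)=\frac\ell2\big(\|\phi\|^2+\|\Pi\phi\|^2\big).$$

Then $\nabla\Psi=\ell(\phi+\Pi\phi)$. In particular, $\Psi$ is $2\ell$-smooth and $\|\nabla\Psi\|\ge\ell\|\phi\|$. The first coordinate of $\Pi\phi$ is $\frac12(x+\max\{|x|,\|w\|\})$, so

$$\partial_x\Psi\ge\tfrac32\ell x+\tfrac13\ell\|\phi\|.\tag{10}$$

**Lemma B.3** (Displacement forces error)**.** *Let $\phi$ be a block of coordinates of $\theta$. Suppose $\nabla_\phi F=\nabla\Psi$ and $\partial_xf_i=\partial_x\Psi$ for all $i$. Suppose also that $x_0=0$, that coordinate $x$ has no noise, and that $\gamma LT\ge6$. With $\delta_t=\frac LK\sum_k\|\phi_t^k\|$,*

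$$\sqrt{\mathcal E}\gtrsim\frac1T\sum_{t<T/2}\mathbb E\delta_t.$$

*Proof.* Unrolling (1) gives

$$-\bar x_t=\gamma\sum_{j<t}(1-\beta^{t-j})\frac1K\sum_k\partial_x\Psi(\phi_j^k).$$

For $t\ge3T/4$ and $j<T/2$, we have $1-\beta^{t-j}\ge1/2$, because $\alpha\ge\gamma L$. Put $X=\frac1T\sum_{t<T}\mathbb E|\bar x_t|$. Since $T\ge36$, some $t\in[3T/4,T)$ satisfies $\mathbb E|\bar x_t|\le5X$. For that $t$, (10) gives

$$5X\ge\frac{\gamma\ell}{6L}\sum_{j<T/2}\mathbb E\delta_j-\frac32\gamma\ell TX.$$

Rearrange, and use $\gamma\ell T\gtrsim1$ and $\sqrt{\mathcal E}\ge\ell X$. □

Finally, every sharding misrepresents some subset of the data. For $I\subseteq[n]$, put $A_k(I)=\sum_{i\in I}p_i^k-|I|/n$.

**Lemma B.4** (Unbalanced subset)**.** *For any weighted shards, some $I$ satisfies $\frac1K\sum_k|A_k(I)|\ge1/(32\sqrt r)$.*

*Proof.* Let $I_0$ contain the samples stored on more than $8r$ nodes. Then $|I_0|\le n/8$. If the node-averaged weight of $I_0$ is at least $1/4$, take $I=I_0$.

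Otherwise, use $\sum_i(p_i^k-1/n)_+\ge1-b/n\ge1/2$ to obtain

$$\frac1K\sum_k\sum_{i\notin I_0}(p_i^k-1/n)_+\ge\frac14.$$

For each $i\notin I_0$, at most $8r$ of these terms are nonzero. With independent uniform signs $\varepsilon_k$, the Khintchine and Cauchy–Schwarz inequalities give

$$\frac1K\mathbb E\sum_i\Big|\sum_k\varepsilon_k(p_i^k-1/n)\Big|\ge\frac1{\sqrt2}\cdot\frac1{\sqrt{8r}}\cdot\frac14=\frac1{16\sqrt r}.$$

Fix signs attaining this bound, and let $I$ contain the indices whose inner sum is positive. The inner sums add to zero, so $\frac1K\sum_k\varepsilon_kA_k(I)\ge1/(32\sqrt r)$. □

### B.3 Proofs of the Lower Bounds

**Proof of Theorem 5.1(a).** Take $f_i(x)=Lx^2/2$, $x_0=\sqrt{2\Delta/L}$, and no noise. Then

$$x_t=x_0-\gamma L\sum_{j<t}(1-\beta^{t-j})x_j.$$

By induction, $x_0/2\le x_t\le x_0$ for $t\le1/(2\gamma L)$. At each such step, $|F'(x_t)|^2\ge L\Delta/2$. □

**Proof of Theorem 5.1(b).** It suffices to obtain the two terms on separate instances.

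First take $f_i(x)=Lx^2/2$, $x_0=0$, and independent Gaussian noise of variance $\sigma^2$. The average iterate satisfies Lemma B.2 with $\varsigma=\sigma/\sqrt K$. For $J=\lceil1/(\gamma L)\rceil$, we have $3J\le T$ and $\kappa_J\ge1/2$. Disjoint intervals of length $3J$ cover at least half the run. Applying the lemma conditionally on the start of each, and then Jensen's inequality, gives $\mathcal E\gtrsim\gamma L\sigma^2/K$.

Next take $w\in\mathbb R^n$, $\ell=L/3$, $2\ell D^2=\Delta$, $\theta_0=0$, and

$$f_i(x,w)=\Psi(x,w)+\ell D^2\Big(2+\sin\frac{w_i}D-\frac1n\sum_j\sin\frac{w_j}D\Big).$$

Add independent Gaussian noise of variance $\sigma^2$ in coordinate $w_1$. Both assumptions hold, and $F=\Psi+\Delta$. Every shard satisfies

$$\|\nabla\tilde F^k(0)\|^2=\ell^2D^2\big(\|p^k\|^2-1/n\big)\ge\frac{L\Delta}{12b}.$$

Apply (9) to every node and round, conditionally on the start of the round. Complete rounds cover at least half of $[0,T/2)$, so Lemma B.3 gives $\mathcal E\gtrsim\kappa^2(\sigma^2/H+L\Delta/b)$. □

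**Proof of Theorem 5.1(c).** We give each phase a block of coordinates that rests at an unstable equilibrium. A noise impulse starts that block along a direction naming an unbalanced subset. The block then crosses a shallow slope, on which the local gradients in $w$ reflect the imbalance.

*Step 1: The losses.* Choose unit vectors $e_I\in\mathbb R^{12n}$, one for each $I\subseteq[n]$, with $|\langle e_I,e_{I'}\rangle|\le1/2$ for $I\ne I'$. They exist because normalized random sign vectors fail with probability at most $4^ne^{-3n/2}<1$, by Hoeffding's inequality.

Fix smooth functions $\tau,\nu,\omega,\chi:\mathbb R\to[0,1]$ such that:

- $\tau=1$ on $[4,9]$ and $\tau=0$ outside $[3,10]$;
- $\nu=1$ on $[3,10]$ and $\nu=0$ outside $[2,11]$;
- $\omega=1$ on $(-\infty,1]$ and $\omega=0$ on $[2,\infty)$;
- $\chi$ is even, vanishes on $[0,0.9]$, and equals one on $[0.95,\infty)$.

For scalar $w$ and $y=(y_1,\dots,y_Q)\in(\mathbb R^{12n})^Q$, define

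$$\Gamma_i(w,y)=\sin(w)\,\omega\Big(\sum_q\nu(\|y_q\|)\Big)\sum_q\tau(\|y_q\|)\sum_I\Big(\mathbf 1_{i\in I}-\frac{|I|}n\Big)\chi\Big(\frac{\langle y_q,e_I\rangle}{\|y_q\|}\Big),$$

where terms with $y_q=0$ are zero. Then $\sum_i\Gamma_i=0$.

The value, gradient and Hessian of $\Gamma_i$ are bounded in norm by an absolute constant $C_0\ge\max\{1,\|\tau'\|_\infty\}$. Indeed, the angular terms have disjoint supports, since $\|e_I\pm e_{I'}\|\le\sqrt3<1.8$. Wherever $\sum_q\nu(\|y_q\|)\le2$, at most two blocks lie in the support of $\tau$. On that set, the gradient of $\sum_q\nu(\|y_q\|)$ is bounded because $(\nu')^2\le2\|\nu''\|_\infty\nu$, and its Hessian is block diagonal with bounded blocks. Elsewhere $\Gamma_i$ vanishes.

Set

$$\ell=\frac{L}{100(C_0+2)},\qquad\ell D^2=\frac{\Delta}{C_0+14Q\kappa/\sqrt r},\qquad\epsilon=\frac{\kappa\ell D}{\sqrt r},\qquad\epsilon'=\frac{100D}{\gamma P}.$$

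For large $C$, we have $\epsilon'\le\epsilon\le\ell D/6$. Define a continuous slope function by

$$v(s)=\begin{cases}\min\{\ell s,\epsilon\},&0\le s\le5D,\\ \epsilon',&6D\le s\le7D,\\ \epsilon,&8D\le s\le13D,\\0,&s\ge14D,\end{cases}$$

with linear interpolation in the gaps. Put $V(s)=\int_s^\infty v$. Since $v$ is $\ell$-Lipschitz and $v(0)=0$, the radial function $V(\|\cdot\|)$ is $\ell$-smooth. Also $0\le V\le14\epsilon D$.

The losses are

$$f_i(x,w,y)=\Psi(x,w)+\sum_qV(\|y_q\|)+\ell D^2\big(C_0+\Gamma_i(w/D,y/D)\big),$$

and $\theta_0=0$. They are nonnegative and $L$-smooth, and $F(0)\le14Q\epsilon D+C_0\ell D^2=\Delta$. Moreover,

$$\epsilon^2\asymp L\Delta\min\{\kappa^2/r,\ \kappa/(Q\sqrt r)\}.\tag{11}$$

*Step 2: The noise.* Call a block *finished* once its component of $z_t$ has reached norm $12D$. In phase $q$, let $I$ be a subset given by Lemma B.4 for the current shards. Consider the first step $t$ of the phase such that $H\mid t+1$ and all previously started blocks are finished.

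If there is such a step, node 1 receives noise $\pm\sigma'e_I$ in block $q$, with a uniform sign and $\sigma'=\min\{\sigma,\epsilon\}$. This *starts* block $q$. There is no other noise, so Assumption 2.2 holds. At most one started block is unfinished at any time.

*Step 3: Motion of a block.* In each $y$-block, every stochastic gradient has norm at most $2\epsilon+C_0\ell D\le LD/100$. By (1), (2), (3) and (8), within each such block,

$$\|\theta_t^k-z_t\|\le D/10,\qquad\|z_{t+1}-z_t\|\le D/10.\tag{12}$$

We claim the following by induction on time. Unstarted blocks stay at zero. A block started along $e_I$ stays on the line $\mathbb Re_I$. Finished blocks keep norm at least $12D$ in $z_t$.

Under these hypotheses, (12) shows that at most one block contributes to $\sum_q\nu$ at any local iterate. Thus $\omega=1$ and $\omega'=0$ there. The gradient in a zero block vanishes. The angular factors are constant near $\mathbb Re_I$, so the gradient in a started block is parallel to its line. A finished block feels only the outward force $v\ge0$. This closes the induction.

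Orient the line of a started block in the direction of its initial displacement. Let $s_t$ and $s_t^k$ be the coordinates of $z_t$ and $\theta_t^k$ on it. While these are positive,

$$s_{t+1}-s_t=\frac\gamma K\sum_k\Big[v(s_t^k)-A_k(I)\,\ell D\sin(w_t^k/D)\,\tau'(s_t^k/D)\Big],\tag{13}$$

where $A_k(I)\in[-1,1]$ refers to the shards in use at time $t$.

The node average of the second term is at most $\delta_t$ in absolute value. By (12), it vanishes unless

$$s_t/D\in[2.9,4.1]\cup[8.9,10.1].$$

Hence $s_t$ can decrease only in these two intervals, and by at most $D/10$ per step. It therefore never falls back below any of $D$, $4.5D$ or $8.5D$ after reaching it. Before it reaches $D$, the nodes agree in this block, and (3) keeps their coordinate positive. Afterwards (12) does so.

*Step 4: Time needed to finish.* We bound the time spent in each range, whatever shards are used.

Immediately after the impulse, $s_t=\gamma\sigma'/K$. Put $J=\lceil1/(\gamma\ell)\rceil\ge1/\alpha$. While the block is below $D$, the sequence $s_t$ increases, and (3) gives $s_{t'}^k\ge s_t/2$ for $t'\ge t+J$. Consequently, as long as it remains below $D$,

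$$s_{t+3J}\ge s_t+\min\{s_t,2\epsilon/\ell\}.$$

Since $\epsilon\le\sqrt{L\Delta}$ and $1/(\gamma L)\le T$, it reaches $2\epsilon/\ell$ within $O(J\Lambda)$ steps. After $J$ further steps its speed is $\gamma\epsilon$. The time below $D$ is thus at most $O(\Lambda/(\gamma L))+D/(\gamma\epsilon)$.

In $[D,4.5D)$ and $[8.5D,12D)$, all nodes have $v(s_t^k)=\epsilon$. By (13), each step advances at least $\gamma(\epsilon-\delta_t)$. Within any time interval, the number of steps in these two ranges is therefore at most $8D/(\gamma\epsilon)+\sum_t\delta_t/\epsilon$, with the sum over that interval.

In $[4.5D,8.5D)$, each step advances at least $\gamma\epsilon'=100D/P$. This range takes at most $P/20$ steps.

Finally, $D/(\gamma\epsilon)=\sqrt r/(\kappa\gamma\ell)$. For large $C$, the hypothesis makes $O(\Lambda/(\gamma L))+9D/(\gamma\epsilon)$ at most $P/20$. Therefore any interval throughout which one started block is unfinished has length at most

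$$\frac P{10}+\frac1\epsilon\sum_{t\text{ in the interval}}\delta_t.\tag{14}$$

*Step 5: Every phase forces displacement.* We show that, on every sample path and in every phase,

$$\sum_{t\text{ in the first half of the phase}}\delta_t\gtrsim\epsilon P.\tag{15}$$

There is nothing to prove if this sum exceeds $\epsilon P/20$, so suppose it does not. Note that $H\le P/(6C)$.

By (14), any block left from an earlier phase finishes within $3P/20$ steps. Block $q$ starts within $H$ further steps and finishes within another $3P/20$. All of this occurs in the first half of the phase.

By (12), block $q$ first enters $[6.1D,6.9D]$ at a position no larger than $6.2D$. Its speed in that interval is exactly $100D/P$, so it stays there for at least $0.007P$ consecutive steps. For large $C$, complete rounds account for at least $P/200$ of them.

During these rounds, $\tau(s_t^k/D)=1$ at every node. The coordinates $\phi^k=(x^k,w^k)$ therefore follow noiseless momentum descent on

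$$\Phi^k(x,w)=\Psi(x,w)+A_k(I)\,\ell D^2\sin(w/D).$$

Here $\|\nabla\Phi^k(0)\|=|A_k(I)|\ell D$, and the shards are still those for which $I$ was chosen. By (9) and Lemma B.4, each of these rounds satisfies

$$\sum_t\delta_t\gtrsim H\kappa\ell D/\sqrt r=H\epsilon.$$

This proves (15).

The first halves of the first $\lceil Q/2\rceil$ phases lie in $[0,T/2)$. Hence $\sum_{t<T/2}\delta_t\gtrsim\epsilon T$. Lemma B.3 gives $\mathcal E\gtrsim\epsilon^2$, and (11) completes the proof. □

**Proof of Theorem 5.2.** The upper bound is Corollary 3.4. For the lower bound, fix admissible parameters and put $u=\gamma LH\le1/6$. We have $\kappa\ge u^a/2$. For $a=1$ this is immediate. For $a=2$ it follows from $\alpha\ge\gamma L$ and $1-\beta^H\ge1-e^{-u}\ge u/2$.

If $uR<6$, Theorem 5.1(a) gives $\mathcal E^\star\gtrsim L\Delta\ge L\Delta M_a/R$. Otherwise, parts (a) and (b) give

$$\frac{\mathcal E^\star}{L\Delta}\gtrsim\frac1{uR}+\frac{u\hat\sigma^2}K+u^{2a}\Big(\hat\sigma^2+\frac1b\Big).\tag{16}$$

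Using $u\le1/6$, and balancing the first term against each of the others, yields the first three terms of $M_a/R$.

For the last term, write

$$X_1=(R/r)^{1/(2a+1)},\qquad X_2=\big(R/(Q\sqrt r)\big)^{1/(a+1)},\qquad X=\min\{X_1,X_2\}.$$

Let $\Theta=C'$ if $R/Q\ge\Lambda^2$, and $\Theta=C'\Lambda$ otherwise, where $C'$ is a large absolute constant.

If $u\le\Theta/X$, the first term of (16) is at least $X/(\Theta R)$, as required. If $u>\Theta/X$, then $uX_1>\Theta$ and $uX_2>\Theta$. Since $\gamma LP=uR/Q$ and $X_2\le\sqrt{R/Q}$,

$$\frac{\kappa\gamma LP}{\sqrt r}\ge\frac{(uX_2)^{a+1}}2\ge\frac{C'}2,\qquad\gamma LP\ge\Theta\sqrt{R/Q}\ge C'\Lambda.$$

For large $C'$, Theorem 5.1(c) applies and gives

$$\frac{\mathcal E^\star}{L\Delta}\gtrsim\min\Big\{\frac{u^{2a}}r,\frac{u^a}{Q\sqrt r}\Big\}=\frac1R\min\big\{(uX_1)^{2a}X_1,\ (uX_2)^aX_2\big\}\ge\frac XR.$$

This proves both lower bounds. □
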